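# Private Broadcasting at the Index Coding Rate under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index code reveals information about the requests and side information of the clients it serves. We show that this leakage can be removed at little or no cost in rate, provided that messages are long, clients are computationally bounded, and each client shares a short key with the server. Assume that learning with errors (LWE) with subexponential modulus is hard. Then every linear index code with $T$ transmissions, over a field of polynomial size, yields a scheme of rate $T+o(1)$ in which no single client learns anything about the others beyond $T$, even if she knows the whole database. Under the same assumption, every efficiently computable index code, linear or not, can be protected against $k$ colluding clients at rate $T+k+o(1)$. With indistinguishability obfuscation and somewhere statistically binding hashing, rate $T+o(1)$ suffices against all coalitions. Black-box symmetric-key cryptography cannot match this. In the random oracle model, with sufficiently many messages, privacy against $k$ clients can force a rate arbitrarily close to $k+1$ even when $T=1$.

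## I. Introduction

Suppose that several clients download large files over one wireless channel, and that each of them has cached some files earlier. Index coding [2] lets the server exploit these caches, so that $n$ requests may be served with far fewer than $n$ transmissions.

Karmoose, Song, Cardone and Fragouli [1] observed that this gain endangers privacy. For example, let client 2 hold $b_1,b_2$ and want $b_3$, and let client 1 hold $b_3$ and want one of $b_1,b_2$. A single transmission serves both, but it is $b_1+b_3$ in one case and $b_2+b_3$ in the other. Encrypting the transmission does not help, because client 2 apparently has to know which file to subtract.

Two general methods give full privacy. The server can encrypt each requested file separately, which takes $n$ transmissions. If every client holds $s$ of the $m$ files, it can instead use a Maximum Distance Separable (MDS) code, which takes $m-s$ transmissions. Both methods ignore the structure that makes index coding useful.

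We ask whether the coding gain and full privacy can be had together. The eavesdropper of [1] has unlimited computing power and sees the encoding matrix. We consider efficient eavesdroppers, and design schemes in which a client uses a code without learning it. For long messages and a code with $T$ transmissions, our contributions are the following.

1) Under LWE, every linear code over a field of polynomial size can be made private against non-cooperating clients with no loss in rate. If $T=1$, privacy holds against all coalitions (Theorem IV.1).

2) Under LWE, every efficiently computable code can be made private against $k$ colluding clients with $k$ additional transmissions (Theorem V.1).

3) With obfuscation and somewhere statistically binding hashing, every such code can be made private against all coalitions with no loss in rate (Theorem V.2).

4) In the random oracle model, privacy against $k<n$ clients can require almost $k+1$ transmissions when $T=1$ and $m$ is large. For $k=n-1$, essentially no coding gain survives (Theorem VI.1).

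**Related Work.** The work in [1] measures privacy by conditional entropies and exhibits a trade-off between hiding the request and hiding the side information. When the code is public, hiding both jointly and perfectly requires $m-s$ transmissions even for one client, as shown by Kadhe et al. [4]. The limited-access schemes of [3] privately tell each client only a few rows of the encoding matrix. This costs extra transmissions, and each client still sees the coefficients that she uses. Secure index coding [5] and private index coding [6] protect the contents of the messages, and treat the instance as public. Demand-private coded caching [7] hides requests, but there the server designs the caches.

Our cryptographic tools are known. Trapdoor hashing is due to Döttling et al. [8], and the compression of homomorphic ciphertexts through linear decryption to Brakerski et al. [9]. Both give rate-one protocols for one receiver, so applying them to each client separately costs $n$ transmissions. Our contribution is to make many receivers share the same transmissions. For this we borrow the replicated seeds of pseudorandom secret sharing [10], and noise flooding with cleared denominators from threshold encryption [11]. Theorem V.2 adapts a hybrid argument of Hubáček and Wichs [12]. The lower bound combines the learning of likely oracle queries [13], [14] with conditionally independent copies, as used in [15].

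**Paper Organization.** Section II describes the model, and Section III explains how to hide one coefficient. Section IV treats linear codes, and Section V treats general codes and coalitions. Section VI gives the lower bound, and Section VII concludes. The longer proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The security parameter is $\lambda$. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Two distributions are *indistinguishable* if every polynomial-size circuit family has negligible advantage in telling them apart. They are *statistically close* if their total variation distance is negligible. All statements are for sufficiently large $\lambda$.

## II. Setup

A server stores messages $b_1,\dots,b_m$ of $F$ bits each. Client $i\in[n]$ holds the messages indexed by $\mathcal S_i\subset[m]$ and requests $b_{q_i}$, where $q_i\notin\mathcal S_i$. The pairs $(q_i,\mathcal S_i)$ form the *instance*.

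A *linear code with $T$ transmissions* is a matrix $\mathbf A\in\mathbb F_L^{T\times m}$, with columns $\mathbf A_j$, for which there are row vectors $\mathbf d_i\in\mathbb F_L^T$ satisfying

$$\mathbf d_i\mathbf A_j=\mathbb 1\{j=q_i\}\qquad\text{for all } j\notin\mathcal S_i. \tag{1}$$

This is the decodability criterion of [1].

A *general code with $T$ transmissions* has a block length $a$. Its encoder $\mathsf{Enc}$ maps $a$ bits of every message to $aT$ bits. From these and the corresponding bits of the side information, the decoder $\mathsf{Dec}_i$ always recovers the $a$ requested bits. The encoder and decoders are circuits of size at most $Z$, counting inputs and outputs.

The *public parameters* are $m,n,F,T$, together with $L$ or $(a,Z)$. All are bounded by polynomials in $\lambda$.

**Server Model.** The server's *input* consists of an instance, a code for it, and the database. The server shares an independent uniform $\lambda$-bit key $K_i$ with each client $i$. It broadcasts one string $W$, whose length depends only on the public parameters. Client $i$ must recover $b_{q_i}$ from $W$, $K_i$ and her own data, with negligible error probability on every input. All algorithms run in polynomial time.

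The *rate* is $|W|/F$, so headers are counted. When we quote a rate up to $o(1)$, we take $F$ to be a sufficiently large polynomial in the other parameters.

Each of our schemes gives every client a private *header*. The headers are padded to a common length, encrypted with a pseudorandom generator seeded by $K_i$, and included in $W$.

**Adversary Model.** A nonempty coalition $\mathcal C\subseteq[n]$ observes the *view* $(W,(K_i)_{i\in\mathcal C})$. The non-cooperating eavesdroppers of [1] correspond to $|\mathcal C|=1$.

**Privacy Metric.** Two inputs *agree on* $\mathcal C$ if they have the same public parameters and the same $(q_i,\mathcal S_i,b_{\mathcal S_i},b_{q_i})$ for every $i\in\mathcal C$.

**Definition II.1.** A scheme is *$k$-private* if, for every sequence of coalitions of size at most $k$ and every two sequences of inputs that agree on them, the resulting views are indistinguishable.

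The distinguishing circuit may have both inputs built in. Privacy therefore holds even if the database is public. The definition also protects the messages that the coalition neither holds nor requests.

**Remark II.2.** Let the clients' pairs be drawn independently, as in [1]. Fix $T$ so that the server finds a code with $T$ transmissions except with probability $\varepsilon$. By averaging over inputs, an efficient client in a 1-private scheme cannot tell the true pairs of the other clients from a fresh independent draw with advantage above $2\varepsilon$ plus a negligible term. This is the computational counterpart of all three entropies of [1] being maximal at once.

## III. Guidelines for Hiding a Code

We use the following standard form of LWE [16]. It implies the existence of pseudorandom generators and pseudorandom functions.

**Assumption (LWE with subexponential modulus).** There is a constant $c$ for which the following holds. Let $\log Q$ be polynomially bounded and let $D=\lceil(\lambda+\log Q)^c\rceil$. Let $\mathbf B$ be a uniform matrix over $\mathbb Z_Q$ with $D$ rows and polynomially many columns, and let $\mathbf r\in\mathbb Z_Q^D$ be uniform. Let $\mathbf e$ have independent discrete Gaussian entries of width $2\sqrt D$, truncated to $[-D,D]$. Then $(\mathbf B,\mathbf r\mathbf B+\mathbf e)$ is indistinguishable from uniform.

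The assumption allows a matrix $\mathbf M\in\mathbb Z_Q^{w\times w'}$ to be applied without being seen [8], [9]. Put $g=D\lceil\log Q\rceil+2\lambda$. Choose uniform matrices $\mathbf B\in\mathbb Z_Q^{D\times(w'+g)}$ and $\mathbf R\in\mathbb Z_Q^{w\times D}$, and an LWE noise matrix $\mathbf E$. Set

$$\mathbf U=\mathbf R\mathbf B+\mathbf E+[\,\mathbf M\mid\mathbf 0\,]. \tag{2}$$

For an integer vector $\mathbf u$ of length $w'$ and coins $\rho\in\{0,1\}^g$, let $(\mathbf u;\rho)$ be their concatenation. Define the *hash* $h=\mathbf B(\mathbf u;\rho)$. Then

$$\mathbf U(\mathbf u;\rho)=\mathbf Rh+\mathbf M\mathbf u+\mathbf E(\mathbf u;\rho). \tag{3}$$

We use two facts.

- **(F1)** If $\mathbf R$ and $\mathbf E$ are used nowhere else, then $(\mathbf B,\mathbf U)$ is indistinguishable from uniform. This is LWE, applied one row at a time.
- **(F2)** If $\rho$ is uniform and is used nowhere else, replacing $h$ by an independent uniform vector changes the joint distribution by at most $2^{-\lambda}$. Indeed, the difference of two distinct binary vectors has an entry $\pm1$. Hence $\rho\mapsto\mathbf B(\mathbf 0;\rho)$ is a universal hash family, and the leftover hash lemma [17] applies.

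Rounding removes the noise in (3). This gives a special case of the trapdoor hash functions of [8], which we prove for completeness.

**Lemma III.1 (Hidden Coefficient).** Assume LWE, and let $L$ and $\ell$ be polynomially bounded. There are a randomized algorithm $\mathsf{Gen}$, which maps $x\in\mathbb F_L$ to a key and a trapdoor $(\mathsf{ek},\mathsf{td})$, and deterministic algorithms $\mathsf{Hash},\mathsf{Eval},\mathsf{Mask}$, all efficient, such that the following hold for every $x\in\mathbb F_L$ and $b\in\mathbb F_L^\ell$. Here $\rho$ denotes uniform coins and $h=\mathsf{Hash}(\mathsf{ek},b,\rho)$.

i) Except with negligible probability, $\mathsf{Eval}(\mathsf{ek},b,\rho)=xb+\mathsf{Mask}(\mathsf{td},h)$.

ii) The key $\mathsf{ek}$ generated for $x$ is indistinguishable from the key generated for $0$.

iii) The triple $(\mathsf{ek},\mathsf{td},h)$ is statistically close to one in which $h$ is independent and uniform.

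iv) Each of $\mathsf{ek},\mathsf{td},\rho,h$ has length $\ell^{2/3}\,\mathrm{poly}(\lambda)$.

**Proof:** Let $p$ be the characteristic of $\mathbb F_L$, and let $\Delta=2^\lambda$ and $Q=p\Delta$. Cut $b$ into blocks of $\lceil\ell^{1/3}\rceil$ symbols, padding the last one. Write each block over $\mathbb F_p$ as a vector $\mathbf u\in\{0,\dots,p-1\}^w$. Multiplication by $x$ acts on a block through a matrix $\mathbf M_x$ with entries in $\{0,\dots,p-1\}$.

Apply (2) with $\mathbf M=\Delta\mathbf M_x$, and choose a uniform $\theta\in\mathbb Z_Q^w$. Put $\mathsf{ek}=(\mathbf B,\mathbf U,\theta)$ and $\mathsf{td}=(\mathbf R,\theta)$. Each block is hashed with its own coins. On one block, using representatives in $[0,Q)$, define

$$\mathsf{Eval}=\big\lfloor(\mathbf U(\mathbf u;\rho)+\theta)/\Delta\big\rfloor,\qquad \mathsf{Mask}=\big\lfloor(\mathbf Rh+\theta)/\Delta\big\rfloor .$$

Each entry of the noise in (3) has magnitude at most $\eta=Dp(w+g)$. So i) holds unless some entry of $\mathbf Rh+\theta$ lies within $\eta$ of a multiple of $\Delta$. Since $\theta$ is uniform, this has probability at most $(2\eta+1)/\Delta$ per entry, which is negligible.

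Properties ii) and iii) follow from (F1) and (F2). For iv), the keys have $w^2\,\mathrm{poly}(\lambda)$ bits, and each of the $O(\ell^{2/3})$ blocks needs $\mathrm{poly}(\lambda)$ bits of hash and coins. ∎

**Example.** Return to the two clients of Section I. For $j=1,2$, let $x_j=1$ if client 1 wants $b_j$, and $x_j=0$ otherwise. The server generates a key for each $x_j$. It broadcasts the hashes and $b_3+e_1+e_2$, where $e_j=x_jb_j+\mu_j$ is the output of $\mathsf{Eval}$ and $\mu_j$ is its mask.

Client 2 receives the keys and the coins. She computes $e_1$ and $e_2$ and subtracts both, without learning which of them carries a file. Client 1 receives the trapdoors and removes $\mu_1,\mu_2$ and $b_3$.

The example works because a mask is as long as a message but has a short description. It can therefore be given almost for free to any client who is allowed to know its trapdoor.

## IV. Design of a Scheme for Linear Codes

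For a general matrix $\mathbf A$, a client must remove a linear combination of masks. She cannot be given the trapdoors of all entries in a column, since these would reveal the column. We therefore factor $\mathbf A$ at random, so that the entries she opens reveal only what (1) already tells her.

Write the messages as row vectors in $\mathbb F_L^\ell$, where $\ell=\lceil F/\log L\rceil$. Let $G$ be a pseudorandom generator with outputs in $\mathbb F_L^\ell$, and put $N=\lceil 2L(T\ln L+\lambda)\rceil$.

If $T=1$, then by (1) every requested message has a nonzero coefficient. Each client therefore holds all requested messages other than her own. In this case the server first replaces $\mathbf A$ by the indicator vector of the requested messages, so that $\mathbf d_i=1$ for all $i$.

The server then proceeds as follows.

i) It draws a uniform invertible matrix $\mathbf P$, and replaces $\mathbf A$ by $\mathbf P\mathbf A$ and each $\mathbf d_i$ by $\mathbf d_i\mathbf P^{-1}$.

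ii) It draws a uniform $\mathbf V\in\mathbb F_L^{T\times N}$ with columns $\mathbf v_\nu$, and aborts if $\mathbf V$ has rank below $T$. It draws $\mathbf X\in\mathbb F_L^{N\times m}$ uniformly subject to $\mathbf V\mathbf X=\mathbf A$. Put $\alpha_{i\nu}=\mathbf d_i\mathbf v_\nu$.

iii) For every $(\nu,j)$, it generates $(\mathsf{ek}_{\nu j},\mathsf{td}_{\nu j})$ for the coefficient $X_{\nu j}$. With coins $\rho_{\nu j}$, it computes the hash $h_{\nu j}$ and the evaluation $e_{\nu j}$ of $b_j$. Put $\mu_{\nu j}=\mathsf{Mask}(\mathsf{td}_{\nu j},h_{\nu j})$.

iv) It draws seeds $\kappa_1,\dots,\kappa_N$. It broadcasts $\mathbf V$, all $\mathsf{ek}_{\nu j}$, all $h_{\nu j}$, and the $T\times\ell$ matrix

$$\mathbf Y=\sum_{\nu=1}^N\mathbf v_\nu\Big(G(\kappa_\nu)+\sum_{j=1}^m e_{\nu j}\Big).$$

v) The header of client $i$ contains $\mathbf d_i$. For each $\nu$ with $\alpha_{i\nu}\ne0$, it also contains the seed $\kappa_\nu$, the coins $\rho_{\nu j}$ for $j\in\mathcal S_i$, and the trapdoors $\mathsf{td}_{\nu j}$ for $j\notin\mathcal S_i$.

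Client $i$ can compute

$$z_i=\sum_{\nu}\alpha_{i\nu}\Big(G(\kappa_\nu)+\sum_{j\in\mathcal S_i}e_{\nu j}+\sum_{j\notin\mathcal S_i}\mu_{\nu j}\Big).$$

If the server does not abort, Lemma III.1 and (1) give, except with negligible probability,

$$\mathbf d_i\mathbf Y-z_i=\sum_{j\notin\mathcal S_i}\sum_\nu\alpha_{i\nu}X_{\nu j}\,b_j=\sum_{j\notin\mathcal S_i}(\mathbf d_i\mathbf A_j)\,b_j=b_{q_i}. \tag{4}$$

The remaining analysis is in Appendix A.

**Theorem IV.1.** Assume LWE. For linear codes with $T$ transmissions over $\mathbb F_L$, the scheme above is 1-private and satisfies

$$|W|\le TF+F^{2/3}\,\mathrm{poly}(\lambda,m,n,T,L).$$

If $T=1$, it is $n$-private.

As an illustration, let $n$ clients request the $m=n$ distinct messages, and let each client hold each other message independently with probability $1/2$. With high probability, a clique cover gives a code with $O(n/\log n)$ transmissions. Theorem IV.1 achieves this rate with privacy against every single client. Separate encryption and MDS coding both need $\Theta(n)$ transmissions.

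## V. Transmission Strategies for General Codes and Coalitions

A nonlinear decoder can be run under homomorphic encryption. By (3), client $i$ then obtains her message plus a mask $\mu_i$, and the mask remains to be delivered. Its short description must stay hidden from her, and sending all $n$ masks in full would destroy the coding gain.

However, delivering the masks is itself an index coding problem, and in this problem the server chooses the side information. If every client receives the short descriptions of all masks except her own, the single transmission $\sum_i\mu_i$ serves everybody. To resist $k$ colluders, we replace this sum by a polynomial with $k$ coefficients. Appendix B gives the construction.

**Theorem V.1.** Assume LWE, and let $k\in[n]$. For general codes with $T$ transmissions and circuit size $Z$, there is a $k$-private scheme with

$$|W|\le\Big(T+k+\frac1\lambda\Big)F+F^{2/3}\,\mathrm{poly}(\lambda,n,Z).$$

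The polynomial does not depend on $k$. Coalitions of size $o(T)$ therefore cost only a vanishing fraction of the rate. Stronger assumptions remove the additive term altogether. They are stated in Appendix C, together with the proof.

**Theorem V.2.** Assume one-way functions, indistinguishability obfuscation for circuits, and somewhere statistically binding hashing with local opening. For general codes with $T$ transmissions and circuit size $Z$, there is an $n$-private scheme with

$$|W|\le TF+n\cdot\mathrm{poly}(\lambda,Z,\log F).$$

**Remark V.3.** The *broadcast rate* of an instance is the infimum of $T$ over all its general codes. Fix $m$, $n$, $T^*$ and $\varepsilon>0$. There are finitely many instances with broadcast rate at most $T^*$. By repetition and padding, they have codes with a common block length, constant circuit size and at most $T^*+\varepsilon$ transmissions. Under its assumptions, Theorem V.2 serves all of them privately at rate $T^*+\varepsilon+o(1)$.

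No scheme can beat the broadcast rate. Indeed, fixing its keys and coins gives an ordinary code with vanishing error, and allowing such error does not lower the broadcast rate [18].

## VI. Limits of Symmetric-Key Schemes

Since the clients already share keys with the server, one might hope that ciphers and hash functions would suffice. We test this in the random oracle model [13].

All parties may query a uniformly random Boolean function $O$ on a finite domain. The server, the clients and the distinguishers have unlimited computing power, but make only polynomially many queries. The keys $K_i$ are independent uniform strings of any length. The rest of Section II is unchanged. The following theorem is proved in Appendix D.

**Theorem VI.1.** Fix integers $1\le k<n$ and $r\ge2$. Let $m=nr$, and let $F\to\infty$ with $\lambda$. In the random oracle model, every $k$-private scheme for linear codes with $T=1$ has rate at least

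$$r\Big(1-\big(1-\tfrac1r\big)^{k+1}\Big)-o(1).$$

This holds even if the database and all side information sets are public, so that only the requests must be hidden.

The bound tends to $k+1$ as $r$ grows. For $k=n-1$ it approaches $n$, the cost of separate encryption, whereas Theorem IV.1 achieves rate $1+o(1)$ on the same instances.

A random oracle provides one-way functions, pseudorandom functions and collision-resistant hashing. Hence Theorem IV.1 has no fully black-box proof from these primitives, even for one eavesdropper. The bound also covers schemes that make no queries, so the restriction to computationally bounded clients cannot be dropped.

## VII. Conclusion

We have shown that, for long messages and efficient clients, the gain of index coding is compatible with hiding all requests and side information. Under LWE, privacy costs nothing in rate for linear codes and non-cooperating clients, and at most $k$ transmissions for general codes and $k$ colluders. Obfuscation together with binding hashes removes this last cost. Black-box symmetric-key schemes can lose essentially the entire gain.

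Our headers are large polynomials, so the results concern asymptotic rates. It remains open whether LWE alone gives rate $T+o(1)$ against all coalitions when $T>1$.

## Appendix A

We prove Theorem IV.1.

**Length.** The matrix $\mathbf Y$ takes at most $TF+T\log L+1$ bits. By Lemma III.1, the rest of $W$ fits in the stated overhead.

**A spanning property.** Fix a coalition $\mathcal C$, where either $|\mathcal C|=1$ or $T=1$. In both cases all members of $\mathcal C$ have the same vector $\mathbf d$ after step i). This vector is uniform among nonzero vectors and independent of $\mathbf V$. Put

$$\alpha_\nu=\mathbf d\mathbf v_\nu,\qquad \mathcal A=\{\nu:\alpha_\nu\ne0\},\qquad \mathbf d^\perp=\{\mathbf v:\mathbf d\mathbf v=0\}.$$

Call $(\mathbf d,\mathbf V)$ *good* if $\mathbf V$ has rank $T$ and the columns $\mathbf v_\nu$ with $\nu\notin\mathcal A$ span $\mathbf d^\perp$.

Let $\mathcal K$ be either $\mathbb F_L^T$ or $\mathbf d^\perp$, and fix a nonzero linear functional on $\mathcal K$. Each column independently lies in $\mathcal K$ and has a nonzero value with probability at least $1/(2L)$. A union bound over functionals shows that $(\mathbf d,\mathbf V)$ is good except with probability at most $2L^Te^{-N/(2L)}\le2e^{-\lambda}$.

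In particular, the server aborts with negligible probability, and (4) proves correctness. From now on we condition on $(\mathbf d,\mathbf V)$ being good. Its distribution does not depend on the input.

**The opened coefficients.** Call $(\nu,j)$ *open* if $\mathsf{td}_{\nu j}$ appears in a header of the coalition. This happens exactly when $\nu\in\mathcal A$ and $j\notin\mathcal S_i$ for some $i\in\mathcal C$.

Given $\mathbf P$ and $\mathbf V$, the columns of $\mathbf X$ are independent, and each is uniform on an affine space. The open part of a column is therefore uniform on the vectors that extend to a point of that space.

Let $j\notin\mathcal S_i$ with $i\in\mathcal C$. By goodness, a vector $(x_\nu)_{\nu\in\mathcal A}$ extends to a solution for column $j$ if and only if $\mathbf A_j-\sum_{\nu\in\mathcal A}x_\nu\mathbf v_\nu\in\mathbf d^\perp$. By (1), this condition reads

$$\sum_{\nu\in\mathcal A}\alpha_\nu x_\nu=\mathbb 1\{j=q_i\}.$$

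Hence the joint distribution of $\mathbf d$, $\mathbf V$ and the open entries of $\mathbf X$ depends only on the coalition's own data.

**The rest of the view.** We make five changes, each of which preserves the view up to indistinguishability.

1. Replace the encrypted headers of clients outside $\mathcal C$ by uniform strings. Their keys occur nowhere else.

2. For $\nu\notin\mathcal A$, replace $G(\kappa_\nu)$ by a uniform vector. These seeds now occur nowhere else. By goodness, their contribution to $\mathbf Y$ has independent uniform columns in $\mathbf d^\perp$. Thus, given all other variables, $\mathbf Y$ is uniform among the matrices with a prescribed value of $\mathbf d\mathbf Y$.

3. Fix $i\in\mathcal C$, and draw $\mathbf Y$ uniformly subject to $\mathbf d\mathbf Y=b_{q_i}+z_i$. By (4), this is a statistically negligible change. The vector $z_i$ is computed from the header of client $i$, her side information, $\mathbf V$, and the broadcast keys and hashes.

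4. For each message $j$ held by no member of $\mathcal C$, replace every $h_{\nu j}$ by a uniform value. The coins $\rho_{\nu j}$ now occur nowhere else, so Lemma III.1 iii) applies.

5. For each pair $(\nu,j)$ that is not open, generate $\mathsf{ek}_{\nu j}$ for the coefficient $0$. Its trapdoor is no longer used, so Lemma III.1 ii) applies.

The final distribution is generated from $\mathbf d$, $\mathbf V$, the open entries of $\mathbf X$, the messages that the coalition holds or requests, and independent randomness. It is therefore the same for any two inputs that agree on $\mathcal C$. ∎

## Appendix B

We prove Theorem V.1. We use the homomorphic encryption scheme of [19], in the linear decrypt-and-multiply form described in [9].

**Fact.** Under LWE with modulus $Q$ and dimension $D$, there is a semantically secure encryption scheme with secret key $\mathbf s\in\mathbb Z_Q^{D+1}$ and the following property. Given an encryption of a string $z$, a circuit $f$ of size $Z'$ with one output bit, and $\omega\in\mathbb Z_Q$, a deterministic polynomial-time algorithm computes $\mathbf c\in\mathbb Z_Q^{D+1}$ with

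$$\langle\mathbf s,\mathbf c\rangle=\omega f(z)+e \pmod Q,\qquad |e|\le(D\log Q)^{O(Z')}.$$

**Parameters.** Add $k$ dummy clients. Each has no side information, a decoder that always outputs zero, and the all-zero string as her requested message. Their headers are generated but never sent. Put $n'=n+k$ and $\Gamma=n'!$. With a noise bound $\eta=2^{\mathrm{poly}(\lambda,Z)}$ specified below, set

$$\Omega=2^\lambda k\,\Gamma\eta\,(n'+1)^k,\qquad \Delta=4k\,(n')^k\,\Omega .$$

Let $\beta$ be the least multiple of $a$ with $\beta\ge k\lambda(2+\log\Delta)$. Fix a prime $Q\in[2^\beta\Delta,\,2^{\beta+1}\Delta]$.

Read each message as $\ell=\lceil F/\beta\rceil$ digits in $[0,2^\beta)$. Group the digits into batches of $w=\lceil\ell^{1/3}\rceil$, padding where necessary.

**Encrypted decoding.** Let $b^\sigma$ consist of the $\sigma$-th $a$-bit blocks of all messages. The server draws a key $\kappa$ for a pseudorandom function and broadcasts

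$$y_\sigma=\mathsf{Enc}(b^\sigma)\oplus\mathsf{PRF}_\kappa(\sigma)\qquad\text{for all }\sigma. \tag{5}$$

For each $i\in[n']$, it encrypts $(\kappa,\mathsf{Dec}_i)$, padded to a fixed length, under a fresh key $\mathbf s_i$.

Every bit of $b_{q_i}$ is a function of this encrypted pair. The function has a circuit of size $\mathrm{poly}(\lambda,Z)$, which client $i$ can build from (5) and her side information. She applies the Fact to each of the $\beta$ bits of a digit, with multipliers $\Gamma^{-1}\Delta2^t$ for $0\le t<\beta$, and adds the results. The inner product of the sum with $\mathbf s_i$ equals $\Gamma^{-1}\Delta$ times the digit, up to noise.

For one batch, let $\mathbf u_i$ be the binary expansion of the $w$ vectors obtained in this way. Their inner products with $\mathbf s_i$ form the vector $\mathbf M_i\mathbf u_i$, where $\mathbf M_i$ depends only on $\mathbf s_i$. The server can also compute $\mathbf u_i$.

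**Sharing the masks.** For each $i\in[n']$, the server draws a uniform polynomial $\mathbf R_i(x)$ of degree less than $k$ with coefficients in $\mathbb Z_Q^{w\times D}$. It forms $(\mathbf B_i,\mathbf U_i)$ by (2), with $\mathbf M=\mathbf M_i$ and $\mathbf R=\mathbf R_i(i)$. These objects are used for all batches.

We now describe one batch, writing $\mathbf b_i$ for the $w$ digits that client $i$ wants. With fresh coins $\rho_i$, put $h_i=\mathbf B_i(\mathbf u_i;\rho_i)$ and $\mathbf e_i=\mathbf U_i(\mathbf u_i;\rho_i)$. By (3),

$$\mathbf e_i=\mathbf R_i(i)h_i+\Gamma^{-1}\Delta\,\mathbf b_i+\xi_i,\qquad \|\xi_i\|_\infty\le\eta. \tag{6}$$

To specify $\eta$, note that $D$, $\log Q$, $\beta$ and the length of $(\mathbf u_i;\rho_i)$ are polynomially bounded, and so are below $2^\lambda$. The noise is therefore at most $2^{\mathrm{poly}(\lambda,Z)}$, and this bound can be fixed before $Q$ is chosen.

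The server draws a fresh polynomial $\Psi(x)$ of degree less than $k$, with independent coefficients uniform in $\{0,\dots,\Omega-1\}^w$. It broadcasts all hashes $h_j$ and the $k$ coefficients of

$$\Phi(x)=\Gamma\sum_{j=1}^{n'}\mathbf R_j(x)h_j+\Psi(x)\pmod Q.$$

The header of client $i$ contains the encryption of $(\kappa,\mathsf{Dec}_i)$, the pair $(\mathbf B_i,\mathbf U_i)$, her coins for all batches, and the matrices $\mathbf R_j(i)$ for $j\ne i$.

**Correctness and length.** Client $i$ can compute $\mathbf t_i=\Gamma\big(\mathbf e_i+\sum_{j\ne i}\mathbf R_j(i)h_j\big)$. By (6),

$$\mathbf t_i-\Phi(i)=\Delta\mathbf b_i+\Gamma\xi_i-\Psi(i)\pmod Q. \tag{7}$$

The entries of $\Gamma\xi_i-\Psi(i)$ have magnitude below $\Delta/2$. Since $Q\ge2^\beta\Delta$, rounding recovers $\mathbf b_i$.

Up to padding, (5) takes $TF$ bits and the polynomials $\Phi$ take $kF\lceil\log Q\rceil/\beta\le(k+1/\lambda)F$ bits. The padding, hashes and headers take $(w^2+\ell/w)\,\mathrm{poly}(\lambda,n,Z)$ bits. This gives the stated length.

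**Privacy.** Add dummy clients to $\mathcal C$ until $|\mathcal C|=k$, and include their headers in the view. We make six changes.

1. Replace the encrypted headers of clients outside $\mathcal C$ by uniform strings.

2. In each batch, define $\Phi$ by interpolation from

$$\Phi(i)=\mathbf t_i-\Delta\mathbf b_i+\Psi(i),\qquad i\in\mathcal C.$$

   By (7), the real $\Phi$ satisfies these equations with $\Psi-\Lambda$ in place of $\Psi$, where

$$\Lambda(x)=\sum_{i\in\mathcal C}\Gamma\xi_i\prod_{j\in\mathcal C\setminus\{i\}}\frac{x-j}{i-j}.$$

   The denominator of the $i$-th term divides $(i-1)!\,(n'-i)!$, which divides $\Gamma$. So $\Lambda$ has integer coefficients of magnitude at most $k\Gamma\eta(n'+1)^k=2^{-\lambda}\Omega$. Since $\Psi$ is drawn independently of everything else, the change is statistically negligible.

3. For $j\notin\mathcal C$, replace the hashes $h_j$ by uniform vectors. Their coins occur nowhere else, so (F2) applies.

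4. For $i\in\mathcal C$, replace $\mathbf U_i$ by a uniform matrix. The $k$ values $\mathbf R_i(j)$ with $j\in\mathcal C$ are independent and uniform. No other value of $\mathbf R_i$ is used, and $\mathbf R_i(i)$ is now used only to form $\mathbf U_i$. Hence (F1) applies.

5. For $i\in\mathcal C$, encrypt zeros in place of $(\kappa,\mathsf{Dec}_i)$. The key $\mathbf s_i$ is no longer used elsewhere, so semantic security applies.

6. Replace all $y_\sigma$ by uniform strings. The key $\kappa$ is no longer used elsewhere.

Throughout, the values $\mathbf u_i,h_i,\mathbf e_i,\mathbf t_i$ for $i\in\mathcal C$ are computed by the client's own procedure. The final distribution depends only on the public parameters and the coalition's data. ∎

## Appendix C

We prove Theorem V.2, using three tools.

- An *indistinguishability obfuscator* [20] transforms a circuit, in polynomial time, into one that computes the same function. Obfuscations of two equally large circuits that compute the same function are indistinguishable.

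- A *puncturable pseudorandom function* exists if one-way functions do [21]. For each point $\tau$, it has a punctured key that evaluates the function at all other points. Given this key, $\mathsf{PRF}_\kappa(\tau)$ is indistinguishable from uniform.

- A *somewhere statistically binding hash with local opening* [12] maps $J$ blocks to a digest. Anyone holding the blocks can compute, for any position, an opening that a verifier accepts. The key is generated for a position $\tau$, and keys for different positions are indistinguishable. Except with negligible probability over the key, no digest has accepted openings to two different values at position $\tau$. The key, digest, openings and verifier have size polynomial in $\lambda$, the block length and $\log J$.

**Scheme.** Let $J=\lceil F/a\rceil$. The server broadcasts $y_1,\dots,y_J$ as in (5). Let $u_{i\sigma}$ consist of $y_\sigma$ and the $\sigma$-th block of client $i$'s side information, padded to a fixed length.

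For each $i$, the server generates a hash key for position 1 and computes the digest of $(u_{i1},\dots,u_{iJ})$. The header of client $i$ contains this key and an obfuscation of the following circuit.

> On input $(\sigma,u,\pi)$, output $\bot$ unless $\pi$ opens the digest to $u$ at position $\sigma\in[J]$. Otherwise write $u=(y,x)$ and output $\mathsf{Dec}_i(y\oplus\mathsf{PRF}_\kappa(\sigma),x)$.

All circuits are padded to the largest size needed below, which is $\mathrm{poly}(\lambda,Z,\log F)$. Client $i$ knows all her blocks. She can therefore compute the openings herself and recover $b_{q_i}$. The length bound follows.

**Privacy.** Fix two inputs that agree on $\mathcal C$, and replace the other clients' encrypted headers by uniform strings.

For $0\le\tau\le J$, define experiment $\tau$ as follows. Blocks $\sigma\le\tau$ use the database, encoder and decoders of the second input, and the remaining blocks use those of the first. Each circuit contains both decoders and the threshold $\tau$. By the security of the obfuscator, experiments $0$ and $J$ are indistinguishable from the two views.

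Start from either experiment $\tau-1$ or experiment $\tau$, and make three changes.

1. Generate the coalition's hash keys for position $\tau$.

2. Give each circuit the key punctured at $\tau$. On an accepted input at position $\tau$, let it output the $\tau$-th block of $b_{q_i}$ as a built-in constant. Only the true $u_{i\tau}$ can be accepted at this position, so the circuit computes the same function as before.

3. Replace $\mathsf{PRF}_\kappa(\tau)$, and hence $y_\tau$, by a uniform string.

Each change is undetectable, by the properties listed above. Since $b_{q_i}$ is the same in both inputs for $i\in\mathcal C$, the two starting points lead to the same distribution. There are polynomially many experiments, so the two views are indistinguishable. ∎

## Appendix D

We prove Theorem VI.1. Split the messages into $n$ groups of size $r$. Client $i$ holds every group except group $i$, and requests message number $a_i\in[r]$ of that group. The sum of the requested messages is a code with $T=1$.

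We may assume that the decoders are deterministic, since their coins can be appended to the keys. Let $\tau\ge1$ bound the number of queries of each decoder. Put $\delta=1/\lambda$ and $\gamma=1/(\lambda\tau)$.

Let $P$ be the real experiment, with uniform requests and a uniform database $b$. Let $P_0$ be the same experiment with $W$ replaced by an independent uniform string. For a function $V$ of $(a_{[n]},b,K_{[n]},O,W)$, let $I(V)$ be the Kullback–Leibler divergence of its law under $P$ from its law under $P_0$. Since $P\le2^{|W|}P_0$ pointwise,

$$0\le I(V)\le|W|. \tag{8}$$

We show that each of the first $k+1$ clients makes a substantial new contribution to this divergence.

**A sequence of views.** Start with $V_0^-=(b,W)$. For $j=0,\dots,k$, perform two steps.

First, extend $V_j^-$ by learning likely queries. Call a point *heavy* if it has not yet been queried and, under $P$ and given the current view, client $j+1$ queries it with probability at least $\gamma$. While a heavy point exists, query the first one and record the answer. Stop after $\lceil\tau/\gamma^2\rceil$ queries, or if the current view has probability zero under $P$. Call the result $V_j$.

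Each query hits one of the client's at most $\tau$ points with conditional probability at least $\gamma$. Without the cutoff, the expected number of queries would therefore be at most $\tau/\gamma$. By Markov's inequality, a heavy point remains with probability at most $\gamma$.

Second, form $V_{j+1}^-$ by adding $a_{j+1}$, $K_{j+1}$, and the list of queries and answers of client $j+1$.

By data processing, $I(V_j)\ge I(V_j^-)$. We claim that

$$I(V_{j+1}^-)\ge\Big(1-\frac1r\Big)I(V_j)+(1-o(1))F. \tag{9}$$

Iterating (9) for $j=0,\dots,k$ and applying (8) gives the theorem. To prove (9), fix $j$ and write $V=V_j$ and $V^+=V_{j+1}^-$.

**Using privacy.** Clients $1,\dots,j$ can compute $V$ from their view and the database with polynomially many queries. For $j=0$, client 2 can compute it. By privacy, changing $a_{j+1}$ alone changes the law of $V$ by a negligible amount.

Call $V$ *typical* if no heavy point remains and

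$$P(a_{j+1}=c\mid V)\ge\frac{1-\delta}{r}\qquad\text{for all }c\in[r]. \tag{10}$$

By Markov's inequality, $V$ is typical with probability $1-o(1)$.

**Making $r$ copies of the next client.** A *record* consists of a key for client $j+1$ and her list of queries and answers. We define two distributions on $V$ together with $r$ records that are conditionally independent given $V$.

Under $\tilde P_0$, draw $V$ from $P_0$, and draw record $c$ from $P_0(\cdot\mid V,a_{j+1}=c)$. Each copy thus has a fresh uniform key and fresh uniform answers at points outside $V$.

Under $\tilde P$, draw $V$ from $P$. If $V$ is typical, draw record $c$ from $P(\cdot\mid V,a_{j+1}=c)$. Otherwise draw the records as under $\tilde P_0$.

Let $J_c(V)\ge0$ be the divergence of the record's conditional law under $P$ from its conditional law under $P_0$, given $V$ and $a_{j+1}=c$. The chain rule gives

$$I(V^+)-I(V)\ge\mathbb E\sum_{c}P(a_{j+1}=c\mid V)\,J_c(V).$$

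Combining this with (10), we obtain

$$D_{\mathrm{KL}}(\tilde P\,\|\,\tilde P_0)=I(V)+\mathbb E\Big[\mathbb 1\{V\text{ typical}\}\sum_cJ_c(V)\Big]\le I(V)+\frac{r}{1-\delta}\big(I(V^+)-I(V)\big). \tag{11}$$

**A separating event.** Let $\mathcal E$ be the event that every copy $c$ correctly outputs message $c$ of group $j+1$, and that no point outside $V$ is queried by two copies.

Consider $\tilde P$ first. By (10), the probability that $V$ is typical and some copy errs is at most $2r$ times the decoding error, which is negligible. For typical $V$, a given copy queries a given point outside $V$ with probability at most $2r\gamma$. Since the copies are independent given $V$, two of them share such a point with probability at most $\binom r2\tau\cdot2r\gamma\le r^3/\lambda$. Hence $\tilde P(\mathcal E)=1-o(1)$.

Now consider $\tilde P_0$. Compare it with the experiment that starts from $P_0$ and runs all $r$ copies, with independent uniform keys, on the one oracle $O$. An outcome with no shared point outside $V$ has the same probability in both experiments.

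In the one-oracle experiment, the outputs depend only on $W$, $O$, the copies' keys and the messages outside group $j+1$. These are jointly independent of the $rF$ bits of that group. Hence $\tilde P_0(\mathcal E)\le2^{-rF}$.

Data processing, applied to the indicator of $\mathcal E$, gives

$$D_{\mathrm{KL}}(\tilde P\,\|\,\tilde P_0)\ge\tilde P(\mathcal E)\log\frac1{\tilde P_0(\mathcal E)}-1\ge(1-o(1))\,rF.$$

Together with (11) and $I(V)\ge0$, this proves (9). ∎
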